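# Decentralized Stochastic Control with a Shared Memory That Forgets: A Common Information Approach without Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common information approach of Nayyar, Mahajan and Teneketzis requires that nothing is ever deleted from the controllers' shared memory. We remove this requirement for systems with finite alphabets in which each shared item is erased at a deadline fixed in advance. The schedule of deadlines is arbitrary. If the stored items have $k$ distinct deadlines, they can be replaced without loss of optimality by $k$ nested beliefs, of orders $1,\dots,k$. These beliefs are updated recursively, and a dynamic program on nested beliefs gives an optimal strategy. For every schedule, there are systems in which beliefs of lower order do not suffice.

We also determine which schedules admit small finite summaries of the shared memory. Let the stage costs lie in $[0,1]$, and bound the number of values of the state and local information, but not the alphabets of actions and shared data. If no item is overtaken by longer-lived data at two different steps, a summary with polynomially many states in $1/\varepsilon$ suffices for $\varepsilon$-optimality. For every other schedule, $2^{\Omega(\varepsilon^{-1/3})}$ states can be necessary.

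**Index Terms.** Decentralized control, common information, imperfect recall, information structures, dynamic programming.

## I. Introduction

Controllers with different information can coordinate through the data that all of them hold. Nayyar, Mahajan and Teneketzis [1] made this into a general method for controllers that write part of their histories to a shared memory. A fictitious coordinator reads the memory and tells each controller how to map its local information to an action. The coordinator faces a partially observable Markov decision process (POMDP). Consequently, the shared memory can be replaced by one belief [1, Theorem 2], and a dynamic program on that belief gives an optimal strategy [1, Theorem 3].

This argument needs the shared memory to have perfect recall, and [1, Section VI] points out that the two theorems depend on that assumption. Many shared memories do forget: logs are rotated, working data are cleared, and records expire. This paper extends both theorems to such memories.

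Later versions of the approach compress private information or allow approximate information states [3], [4], but they retain perfect recall of the common information. Two other lines of work accommodate forgetting.

The first counts as common only the information that all present and future decision makers possess [5]. Every item that will be erased then becomes part of the hidden state, whose size is exponential in the number of these items. When nothing is permanent, this amounts to the designer's approach [6]. The second line studies limited memory influence diagrams. It gives exact local methods under a solubility condition [7], and approximation schemes when the treewidth and the alphabets are bounded [8]. A decision that reads many items makes the treewidth large.

Our results use beliefs about beliefs, which are classical in game theory [9]. In team problems they appear in multiterminal communication [10], for two agents with nested information [11], and for hierarchies of agents with perfect recall [12]. The successive minimization in Lemma 1 is the same idea as the stage decomposition of Peralez, Delage, Buffet and Dibangoye [12]. Here no hierarchy among the controllers is assumed. We show that every erasure schedule creates a changing hierarchy among the coordinator's own future decisions.

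### A. A Two-Step Example

Let $X$ be a fair bit. The shared memory holds $A=X$ and a noisy copy $B$ of $X$, which is flipped with probability $1/4$. A binary action $U_1$ is chosen from $(A,B)$. Then $A$ is erased, and a binary action $U_2$ is chosen from $B$. The cost is $2\cdot\mathbf 1\{U_2\ne X\}+\mathbf 1\{U_1\ne U_2\}$.

The choice $U_1=U_2=B$ costs $1/2$. The belief on $X$ at the first step depends only on $A$, and every strategy in which $U_1$ depends only on $A$ costs at least $3/4$. So this belief is not sufficient. The first decision must also account for what will be believed after the erasure.

### B. Contributions of the Paper

All results assume finite alphabets and deadlines fixed in advance.

1. Theorems 1 and 2 give a structural result and a dynamic program for every erasure schedule. Under perfect recall they reduce to Theorems 2 and 3 of [1].
2. Theorem 3 shows, for every schedule and every time, that the order of the beliefs in Theorem 1 cannot be lowered in general.
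3. Theorem 4 characterizes the schedules for which a summary of size polynomial in $1/\varepsilon$ suffices, uniformly over the alphabets of actions and shared data, when the costs and the state space are bounded.

To our knowledge, these results are new even for one controller.

### C. Notation

Upper case letters denote random variables, and $X^{a:b}=(X^a,\dots,X^b)$. For a set $\mathcal A$, let $\Delta(\mathcal A)$ be the set of finitely supported distributions on $\mathcal A$. Put $\Delta^1=\Delta$ and $\Delta^{j+1}(\mathcal A)=\Delta(\Delta^j(\mathcal A))$. We write $\mathbb P(X\mid Y)$ for the conditional distribution of $X$ given $Y$. Equalities between random variables hold almost surely.

### D. Organization

Section II gives the model, and Section III proves the structural result and the dynamic program. Section IV determines when the information state can be simplified. Section V treats discounted costs, and Section VI concludes.

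## II. Problem Formulation

### A. Basic Model: Partial History Sharing with Erasure

*1) The dynamic system.* There are $n$ controllers and a horizon $T$. All variables take values in finite sets. Controller $i$ has local information $L^i_t$, consisting of its current observation and its local memory. With $X_t$ the state of the plant, put
$$S_t=(X_t,L^1_t,\dots,L^n_t)\in\mathcal S_t .$$
The distribution of $S_1$ is given. At step $t$ the controllers take actions $\mathbf U_t=U^{1:n}_t$, data $Z_t$ are written to the shared memory, and
$$\mathbb P(S_{t+1}=s',Z_t=z\mid S_{1:t},\mathbf U_{1:t},Z_{1:t-1})=p_t(s',z\mid S_t,\mathbf U_t). \tag{1}$$
The dynamics and sharing protocols of [1] have this form. Equation (1) also allows noisy common observations that depend on the actions, as in [2].

*2) The shared memory.* An *erasure schedule* is any set $\mathcal E\subseteq\{(s,d):1\le s<d\le T\}$. For each $(s,d)\in\mathcal E$ there is an *item* $Z_{s,d}$, which is written at step $s$ and has *deadline* $d$. It can be read at times $s+1,\dots,d$. The data $Z_s$ are the list of items written at step $s$. The contents of the shared memory and the set of pending deadlines are
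$$C_t=(Z_{s,d}:s<t\le d),\qquad D_t=\{d\ge t:(s,d)\in\mathcal E\text{ for some }s<t\}.$$
Put $k_t=|D_t|$.

*3) The optimization problem.* Controller $i$ chooses $U^i_t=g^i_t(L^i_t,C_t)$.

**Problem 1.** Find a strategy $g$ that minimizes $J(g)=\mathbb E^g\big[\sum_{t=1}^T l_t(S_t,\mathbf U_t)\big]$.

Let $J^*$ be the minimum. A strategy is *$\varepsilon$-optimal* if its cost is at most $J^*+\varepsilon$.

### B. Special Cases: The Models

Fix a period $P\ge2$. In these examples, deadlines beyond $T$ are replaced by $T$.

1. *Perfect recall.* Every deadline equals $T$. This covers the model of [1].
2. *Periodic clearing.* The item written at step $s$ has as its deadline the first multiple of $P$ greater than $s$.
3. *Scratch pad and archive.* Each step writes a temporary item as in case 2 and a permanent item with deadline $T$.
4. *Checkpointing.* Steps that are multiples of $P$ write only a permanent item. The other steps write only a temporary item as in case 2.
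5. *Log rotation.* The item written at step $s$ has as its deadline the $q$-th multiple of $P$ greater than $s$.

*Remark 1.* The lifetime of a datum may depend on its content, or on an action taken when it is written. To model this, provide one item for each possible deadline and leave the unused items blank.

## III. Main Results

The proof has five stages.

1. Introduce a coordinator and divide its memory into layers.
2. Show that the optimal future cost depends on the layers only through nested beliefs.
3. Derive a dynamic program for this cost.
4. Show that the nested beliefs can be updated recursively.
5. Translate the results to the basic model.

### Stage 1: The coordinated system

As in [1], a *prescription* is a list $\gamma=\gamma^{1:n}$, where $\gamma^i$ maps the local information of controller $i$ to its action. We write $p_t(\cdot\mid s,\gamma)$ and $l_t(s,\gamma)$ for the kernel and the cost at the prescribed actions. The coordinator chooses $\Gamma_t=\sigma_t(C_t)$. The relation $\sigma^i_t(c)=g^i_t(\cdot,c)$ is a bijection between coordination strategies and control strategies, and it preserves actions and costs. In contrast to [1], the coordinator may be unable to reconstruct its past prescriptions.

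Fix $t$. Enumerate $D_t\cup\{T\}$ as $d_1<\dots<d_r=T$, and put $d_0=t-1$. We write $r_t$ for $r$ when the time matters. Primes mark the same quantities at time $t+1$. The *$j$-th layer* of the memory is
$$C^j_t=(Z_{s,d}:s<t,\ d\ge d_j),\qquad j=1,\dots,r.$$
Thus $C^1_t=C_t$, and $C^{j+1}_t$ is a function of $C^j_t$.

For $\tau\ge t$, let $j(\tau)=\min\{j:d_j\ge\tau\}$. Let $C^{\rm new}_{t,\tau}$ list the items of $C_\tau$ written at step $t$ or later. Then
$$C_\tau=\big(C_t^{j(\tau)},\,C^{\rm new}_{t,\tau}\big). \tag{2}$$
Whatever the schedule, future decisions therefore see the present memory through a decreasing sequence of layers.

### Stage 2: The continuation problem

A *structure at time $t$* is a tuple $\mathcal I=(S,H^1,\dots,H^r)$ of finitely valued random variables, where $S\in\mathcal S_t$ and each $H^{j+1}$ is a function of $H^j$. Its *nested beliefs* are
$$\Pi^0=S,\qquad \Pi^j=\mathbb P(\Pi^{j-1}\mid H^j)\in\Delta^j(\mathcal S_t),\quad j=1,\dots,r. \tag{3}$$

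In the *continuation problem* for $\mathcal I$, the system starts from $S_t=S$. It evolves by the kernels $p_\tau$, conditionally on its past and on $H^1$. For $\tau\ge t$, the prescription $\Gamma_\tau$ may be any function of $(H^{j(\tau)},C^{\rm new}_{t,\tau})$. Let $W_t(\mathcal I)$ be the least expected cost over times $t,\dots,T$.

**Lemma 1.** There is a function $w_t:\Delta^r(\mathcal S_t)\to\mathbb R$ such that $W_t(\mathcal I)=\mathbb E[w_t(\Pi^r)]$ for every structure $\mathcal I$ at time $t$.

*Proof.* A *plan* $a_j$ for layer $j$ specifies, for each $\tau$ with $d_{j-1}<\tau\le d_j$, a map from the values of $C^{\rm new}_{t,\tau}$ to prescriptions. There are finitely many plans. A continuation strategy is exactly a choice of plans $A_1,\dots,A_r$ in which $A_j$ is a function of $H^j$.

Let $w^0(s;a_1,\dots,a_r)$ be the expected cost of using fixed plans from state $s$. A continuation strategy then costs $\mathbb E[w^0(S;A_1,\dots,A_r)]$. For $j=1,\dots,r$ and $\pi\in\Delta^j(\mathcal S_t)$, define
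$$w^j(\pi;a_{j+1},\dots,a_r)=\min_{a_j}\sum_{x}\pi(x)\,w^{j-1}(x;a_j,\dots,a_r). \tag{4}$$
These functions do not depend on $\mathcal I$. All of $A_j,\dots,A_r$ are functions of $H^j$, so conditioning on $H^j$ gives
$$\mathbb E[w^{j-1}(\Pi^{j-1};A_j,\dots,A_r)]\ \ge\ \mathbb E[w^j(\Pi^j;A_{j+1},\dots,A_r)]. \tag{5}$$
Hence every continuation strategy costs at least $\mathbb E[w^r(\Pi^r)]$.

Now choose $A_r,A_{r-1},\dots,A_1$ in this order, with $A_j$ a minimizer in (4) at $(\Pi^j;A_{j+1},\dots,A_r)$. Then $A_j$ is a function of $\Pi^{j:r}$, hence of $H^j$, and (5) is an equality for every $j$. The lemma holds with $w_t=w^r$. ∎

### Stage 3: A dynamic program for the coordinated system

Let $t<T$. Take a structure at time $t$ and a prescription $\Gamma_t$ that is a function of $H^1$. Draw $(S_{t+1},Z_t)$ from $p_t$. The *successor structure* consists of $S_{t+1}$ and
$$H'^{\,j}=\big(H^{j(d'_j)},\,Z_{t,\ge d'_j}\big),\qquad j=1,\dots,r', \tag{6}$$
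where $Z_{t,\ge d}$ lists the items written at step $t$ with deadline at least $d$.

The set $D_{t+1}$ contains all deadlines of items written at step $t$, and all elements of $D_t$ greater than $t$. So for $d'_{j-1}<\tau\le d'_j$ we have $j(\tau)=j(d'_j)$ and $Z_{t,\ge\tau}=Z_{t,\ge d'_j}$. It follows that a continuation strategy at time $t$ is exactly a choice of $\Gamma_t$ followed by a continuation strategy for the successor structure.

For $\pi\in\Delta^r(\mathcal S_t)$, a *chain* of $\pi$ is a list $\pi^{1:r}$ with $\pi^r=\pi$ and $\pi^{j+1}(\pi^j)>0$ for $j<r$. A *rule* $\varphi$ assigns a prescription to each chain. The set $\Phi_t(\pi)$ of rules is finite. The *canonical experiment* for $(\pi,\varphi)$ is as follows.

1. Set $\Pi^r=\pi$. Draw $\Pi^{r-1}$ from $\Pi^r$, and continue downward until $S$ is drawn from $\Pi^1$. Put $H^j=\Pi^{j:r}$.
2. Apply $\Gamma_t=\varphi(\Pi^{1:r})$. If $t<T$, form the successor structure and its nested beliefs $\Pi'^{\,1:r'}$.

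The nested beliefs of the structure in step 1 are the drawn variables $\Pi^{1:r}$ themselves. Write $\mathbb E_{\pi,\varphi}$ for expectation in this experiment, and define
$$V_t(\pi)=\min_{\varphi\in\Phi_t(\pi)}\mathbb E_{\pi,\varphi}\big[l_t(S,\Gamma_t)+V_{t+1}(\Pi'^{\,r'})\big], \tag{7}$$
with the last term omitted at $t=T$.

**Proposition 1.** $V_t=w_t$ for all $t$.

*Proof.* Apply Lemma 1 to the structure in step 1. Its optimal continuation cost is $w_t(\pi)$, and its possible choices of $\Gamma_t$ are exactly the rules. This proves the claim at $t=T$.

For $t<T$, fix a rule and apply Lemma 1 to the successor structure. The least remaining cost is $\mathbb E_{\pi,\varphi}[w_{t+1}(\Pi'^{\,r'})]$. Thus $w_t$ satisfies (7), and backward induction completes the proof. ∎

### Stage 4: Update of the nested beliefs

Given a strategy, let $\Pi^{1:r}_t$ be the nested beliefs of $(S_t,C_t^1,\dots,C_t^r)$:
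$$\Pi^1_t=\mathbb P(S_t\mid C_t),\qquad \Pi^j_t=\mathbb P(\Pi^{j-1}_t\mid C^j_t). \tag{8}$$
Every controller can compute them from $C_t$.

In the canonical experiment, $\Pi'^{\,j}$ is a function of $H'^{\,j}$, determined by Bayes' rule. Denote this function by $\eta^j_t(\varphi,\cdot)$. Its argument includes $\pi$.

**Lemma 2.** Let $t<T$. Suppose that $\Gamma_t=\varphi(\Pi_t^{1:r})$, where the rule $\varphi\in\Phi_t(\Pi^r_t)$ is selected as a function of $\Pi_t^r$. Then
$$\Pi^j_{t+1}=\eta^j_t\big(\varphi,\ \Pi_t^{j(d'_j):r},\ Z_{t,\ge d'_j}\big),\qquad j=1,\dots,r'. \tag{9}$$
Given $\Pi^r_t=\pi$, the triple $(S_t,\Gamma_t,\Pi^{r'}_{t+1})$ has the same distribution as $(S,\Gamma_t,\Pi'^{\,r'})$ in the canonical experiment.

*Proof.* See Appendix A. ∎

### Stage 5: Structural result and dynamic program for the basic model

**Theorem 1 (Structural result).** For every erasure schedule, Problem 1 has an optimal strategy of the form
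$$U^i_t=\hat g^i_t\big(L^i_t,\Pi^1_t,\dots,\Pi^{k_t}_t\big),\qquad i=1,\dots,n. \tag{10}$$
Under this strategy, $\Pi_{t+1}^{1:k_{t+1}}$ is a function of $\Pi_t^{1:k_t}$ and $Z_t$.

**Theorem 2 (Dynamic programming decomposition).** For every erasure schedule, $J^*=V_1(\Pi_1^1)$, where $\Pi^1_1$ is the distribution of $S_1$. Let $\Psi_t(\pi)$ be a minimizing rule in (7). The prescriptions
$$\Gamma_t=\Psi_t(\Pi_t^{r_t})\big(\Pi_t^{1:r_t}\big) \tag{11}$$
define an optimal strategy.

*Proof of Theorems 1 and 2.* The beliefs at time $t$ depend only on earlier control laws, so (11) defines a strategy by forward induction. On memory contents of probability zero, use any prescription. By Lemma 2 and (7),
$$\mathbb E[V_t(\Pi_t^{r_t})]=\mathbb E[l_t(S_t,\Gamma_t)]+\mathbb E[V_{t+1}(\Pi_{t+1}^{r_{t+1}})],$$
with the last term omitted at $T$. Summing over $t$ shows that the strategy costs $V_1(\Pi^1_1)$. At time 1 the memory is empty, and the continuation problem is Problem 1. Lemma 1 and Proposition 1 therefore give $V_1(\Pi^1_1)=J^*$.

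If $T\in D_t$, then $r_t=k_t$. Otherwise $r_t=k_t+1$ and the last layer is empty, so $\Pi_t^{r_t}$ is deterministic and can be absorbed into the control law. In both cases (11) has the form (10). The recursive update is (9). ∎

### A. Comparison with Earlier Approaches

Treating erasable items as hidden variables gives a belief on $S_t$ together with all those items. The space of such beliefs grows with the retention period. The state space $\Delta^{r_t}(\mathcal S_t)$ of (7) depends on the schedule only through the number of deadlines.

For $r_t\ge2$ this space is infinite dimensional, although each belief has finite support, and we do not claim that (7) can be solved efficiently. Section IV shows when a large information state is unavoidable.

### B. Special Cases: The Results

Under perfect recall, $r_t=1$. Each $\pi$ has one chain, a rule is a prescription, and (9) is the usual filter. Theorems 1 and 2 then become Theorems 2 and 3 of [1].

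**Corollary 1.** For every period $P$ and horizon $T$, the following beliefs suffice in (10):

- the first-order belief, under periodic clearing;
- beliefs of orders at most two, for a scratch pad and archive and for checkpointing;
- beliefs of orders at most $q$, for log rotation.

*Proof.* The number of pending deadlines is at most $1$, $2$ and $q$, respectively. ∎

## IV. Simplifications and Their Limits

### A. The Order of the Beliefs

One might hope to replace (8) by other beliefs of lower order, such as the distribution of $S_t$ given each layer. To cover these alternatives, fix $t$, let $\Theta^0$ be empty, and put
$$\Theta^m=\Big(\Theta^{m-1},\ \big(\mathbb P(S_t,\Theta^{m-1}\mid C^j_t)\big)_{j=1}^{r}\Big).$$
Thus $\Theta^m$ contains the joint beliefs of all layers up to order $m$.

**Theorem 3 (The order cannot be lowered).** Fix any schedule and any $t$ with $k_t\ge1$. There is a system with this schedule, one controller and no local information in which no optimal strategy chooses $U_t$ as a function of $\Theta^{k_t-1}$.

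*Proof.* See Appendix B. ∎

Theorems 1 and 3 give the exact range of the original structural result.

**Corollary 2.** For a given schedule, every system has an optimal strategy of the form $U^i_t=\hat g^i_t(L^i_t,\mathbb P(S_t\mid C_t))$ if and only if $k_t\le1$ for all $t$.

### B. Finite Summaries of the Shared Memory

Theorem 3 leaves room for small statistics that are not beliefs. We now allow arbitrary recursive statistics.

A strategy has a *summary with $\nu$ states* if there are variables $K_t\in\{1,\dots,\nu\}$ and maps $\kappa_t,f_t,\tilde g^i_t$ such that
$$K_t=\kappa_t(C_t),\qquad K_{t+1}=f_t(K_t,Z_t),\qquad U^i_t=\tilde g^i_t(L^i_t,K_t). \tag{12}$$
The first condition prevents the summary from retaining erased information. The other two allow the controllers to store $K_t$ in place of $C_t$.

An item $(s,d)$ is *overtaken at step $b$* if $s\le b\le d$ and some item written at step $b$ has a deadline greater than $d$.

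**Theorem 4 (Polynomial or exponential summaries).** Fix a schedule, and consider systems with $0\le l_t\le1$.

**(a)** Suppose that no item is overtaken at two different steps. Let $k\ge1$ and $N$ satisfy $k_t\le k$ and $|\mathcal S_t|\le N$ for all $t$. For every $\varepsilon>0$, some $\varepsilon$-optimal strategy has a summary with at most
$$\big\lceil kT^2/\varepsilon\big\rceil^{kN}$$
states, whatever the alphabets of the actions and items.

**(b)** Suppose that some item is overtaken at two different steps. For every $0<\varepsilon\le2^{-14}$ there is a system with one controller and $|\mathcal S_t|\le2$ in which every summary of an $\varepsilon$-optimal strategy has at least
$$2^{\varepsilon^{-1/3}/25}$$
states. Its action and item alphabets depend on $\varepsilon$.

The proof of (a) labels each layer by a rounded vector of future costs. Such vectors are the $\alpha$-vectors of POMDP theory [13], and rounding partial solutions is also the basis of [8]. The condition on the schedule ensures that one vector describes a layer whenever that layer must be relabeled.

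*Proof of (a).* Put $\delta=\varepsilon/(kT)$ and $q=\lceil T/\delta\rceil$. By induction on $t$, we construct the control laws before time $t$ and labels $K_t=(\Lambda_{t,d})_{d\in D_t}$ with three properties.

1. Each $\Lambda_{t,d}$ takes at most $q^N$ values and is a function of the items in $C_t$ with deadline at least $d$.
2. For $\tau<t$, the prescription $\Gamma_\tau$ is a function of $K_\tau$, and $K_{\tau+1}$ is a function of $(K_\tau,Z_\tau)$.
3. The structure $\mathcal I_t$ with state $S_t$ and layers $H^j=(\Lambda_{t,d})_{d\ge d_j}$ satisfies
$$\mathbb E\Big[\sum_{\tau<t}l_\tau\Big]+W_t(\mathcal I_t)\le J^*+(t-1)k\delta .$$

At $t=1$ there are no labels, and the properties hold.

Suppose that they hold at $t<T$. Take an optimal continuation strategy for $\mathcal I_t$ and adopt its prescription at time $t$, which is a function of $K_t$. The rest is a continuation strategy for the successor structure. The layers of that structure can be written as $H'^{\,j}=G^{j:r'}$, where
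$$G^j=(\Lambda_{t,d'_j},Z_{t,d'_j})$$
and missing components are omitted.

If step $t$ writes nothing, keep the unexpired labels, and the induction step is complete. Otherwise, let $d'_e$ be the largest deadline written at step $t$. For $j>e$, the component $G^j$ is already a label or is empty, and we keep it. We relabel the components $j=e,e-1,\dots,1$ in this order.

Fix such a $j$ and put $\tau=d'_{j-1}+1$. We claim that no item written at steps $t+1,\dots,\tau-1$ survives to time $\tau$. For $j=1$ there are no such steps. For $j\ge2$, some item written at or before step $t$ has deadline $d'_{j-1}$. It is overtaken at step $t$, because $d'_e>d'_{j-1}$. An item violating the claim would overtake it at a second step. This proves the claim.

Consequently, the prescriptions from time $\tau$ onward use only $G^{j:r'}$ and items written from step $\tau$ onward. For each value $(x,y)$ of $(G^j,G^{j+1:r'})$ and each $s\in\mathcal S_\tau$, let $\alpha_{x,y}(s)$ be the expected cost of these prescriptions when the system is started from $S_\tau=s$. By (1), the expected cost from time $\tau$ onward is
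$$\mathbb E\big[\alpha_{G^j,\,G^{j+1:r'}}(S_\tau)\big]. \tag{13}$$

Partition $[0,T]^{\mathcal S_\tau}$ into at most $q^N$ cubes of side at most $\delta$. Let $\lambda(x,y)$ be the cube containing $\alpha_{x,y}$. For each pair $(c,y)$ that arises, choose a representative $\rho(c,y)$ with $\lambda(\rho(c,y),y)=c$. Define
$$\Lambda_{t+1,d'_j}=\lambda(G^j,G^{j+1:r'}).$$
At times $\tau,\dots,d'_j$, let the prescriptions use $\rho(\Lambda_{t+1,d'_j},G^{j+1:r'})$ in place of $G^j$. Later prescriptions do not read $G^j$, and earlier ones are unchanged. The distribution of $(S_\tau,G^{j:r'})$ is therefore unchanged, and the vector in (13) is replaced by a vector in the same cube. The cost rises by at most $\delta$.

If $j\ge2$, append the old $G^j$ to $G^{j-1}$, so that the prescriptions before $\tau$ keep the information they had. Then replace $G^j$ by its label, and proceed to $j-1$.

At the end, every nonempty component is a label. The label for $d'_j$ is a function of the original $G^{j:r'}$, which gives properties 1 and 2. The modified strategy is a continuation strategy for $\mathcal I_{t+1}$, and its cost has risen by at most $e\delta\le k\delta$. This gives property 3.

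At time $T$, use an optimal prescription for $\mathcal I_T$. The total cost is at most $J^*+\varepsilon$, and each $K_t$ takes at most $q^{kN}$ values. ∎

*Proof of (b).* See Appendix C. ∎

Part (a) covers perfect recall, periodic clearing and checkpointing. It is consistent with Theorem 3 because the labels depend on the costs and need not be functions of low-order beliefs.

The blow-up in (b) also occurs with bounded alphabets when the horizon grows.

**Proposition 2.** Let $m\ge8$, and consider the scratch pad and archive with $P=2m$ and $T=2m+1$. There is a time-varying system with costs in $[0,1]$, binary actions, binary items and $|\mathcal S_t|\le24$ in which every summary of a $1/(32m^3)$-optimal strategy has at least $2^{m/6}$ states.

*Proof.* See Appendix C. ∎

At this accuracy and with bounded $|\mathcal S_t|$, checkpointing needs only $O(\log T)$ bits, while a continuously written archive can need $\Omega(T)$ bits. Both schedules have at most two pending deadlines.

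## V. Extension to Infinite Horizon

Let $T=\infty$, allow the deadline $\infty$, and assume that each step writes finitely many items. Let $0\le l_t\le1$ and $0\le\beta<1$. The objective is to minimize $\mathbb E[\sum_{t\ge1}\beta^{t-1}l_t]$. Layers and nested beliefs are defined as before, with $d_r=\infty$.

**Theorem 5.** The equations
$$V_t(\pi)=\min_{\varphi\in\Phi_t(\pi)}\mathbb E_{\pi,\varphi}\big[l_t(S,\Gamma_t)+\beta V_{t+1}(\Pi'^{\,r'})\big],\qquad t\ge1, \tag{14}$$
have a unique uniformly bounded solution. Minimizing rules, used as in (11), give an optimal strategy of the form (10).

*Proof.* The right side of (14) defines a $\beta$-contraction on uniformly bounded sequences of functions. This gives existence and uniqueness. The summation in Stage 5 shows that the minimizing rules have cost $V_1(\Pi^1_1)$.

For the lower bound, set all costs after time $h$ to zero. Lemma 1 and Proposition 1 apply with plans restricted to times at most $h$; a layer with no such times has a single, empty plan. The optimal truncated cost is thus the value at $(1,\Pi^1_1)$ of the $h$-th iterate of the contraction, started from zero. It is a lower bound on the cost of every strategy, and it converges to $V_1(\Pi^1_1)$. ∎

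## VI. Discussion and Conclusions

Under perfect recall, all future decisions see the present shared memory in full, so one belief serves them all. Under erasure, they see a decreasing sequence of its layers, and each distinct deadline adds one order of belief.

Whether the memory can be compressed is a separate question. It depends on how writes and erasures interleave. One step that writes longer-lived data during an item's lifetime can be handled by a vector of future costs. Two such steps can force exponentially large summaries.

The arguments require an item's deadline to be determined when it is written. They do not cover deletions chosen later, for which (2) may fail. We also do not claim that the exponents in Theorem 4 are optimal.

## Appendix A: Proof of Lemma 2

Fix $m\le r$. For each $j$, the beliefs $\Pi^{j:r}_t$ are functions of $C^j_t$. Conditioning successively on $C^1_t,\dots,C^m_t$ and using (8) therefore gives
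$$\mathbb P\big(S_t=s,\ \Pi_t^{1:m-1}=\pi^{1:m-1}\mid C^m_t\big)=\Pi^m_t(\pi^{m-1})\prod_{j=1}^{m-1}\pi^j(\pi^{j-1}),$$
where $\pi^0=s$. The rule $\varphi$ is known given $C^m_t$. Multiplying by the kernel (1), we obtain the following fact:

$(*)$ The conditional distribution of $\Omega=(S_t,\Pi_t^{1:r},S_{t+1},Z_t)$ given $C^m_t$ is the conditional distribution of the corresponding variables in the canonical experiment, given $H^m=\Pi^{m:r}_t$.

Now fix $j\le r'$ and put $m=j(d'_j)$. We have $C^j_{t+1}=(C^m_t,Z_{t,\ge d'_j})$, and the second component is a function of $\Omega$. Condition both distributions in $(*)$ on this component. The distribution of $\Omega$ given $C^j_{t+1}$ is then the canonical distribution given
$$H'^{\,j}=(\Pi_t^{m:r},Z_{t,\ge d'_j}).$$

For $j=1$, taking the marginal of $S_{t+1}$ proves (9). Suppose that (9) holds for $j-1$. Then $\Pi_{t+1}^{j-1}$ is the same function of $\Omega$ as in the canonical experiment, and taking its conditional distribution proves (9) for $j$.

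The last assertion follows from (9) and from $(*)$ with $m=r$. ∎

## Appendix B: Proof of Theorem 3

Write $k=k_t$, so that $D_t=\{d_1,\dots,d_k\}$.

*The data.* On $\{-1,0,1\}$ define the stochastic matrix
$$Q(a,b)=\frac13\Big(1+\frac{a(3b^2-2)}4\Big).$$
Its entries are positive and its rows are distinct. Each of $b$, $3b^2-2$ and $b(3b^2-2)$ sums to zero over $b$, so all entries of $Q^2$ equal $1/3$. Let $A_k,A_{k-1},\dots,A_0$ be a Markov chain with transition matrix $Q$ and with $A_k$ uniform.

Before time $t$, the state is $(A_0,\dots,A_k)$ and there are no choices. For each $j\le k$, select an item with deadline $d_j$ that is written before $t$, and let it equal $A_j$. All other items are constant. At time $t$ the state becomes $S_t=A_0$. Thus both $C^j_t$ and $C_{d_j}$ carry exactly $(A_j,\dots,A_k)$.

*Beliefs of low order.* We show by induction that $\Theta^m$ is a function of $(A_1,\dots,A_m)$ for $m\le k-1$. This is clear for $m=0$. If it holds for $m-1$, then $(S_t,\Theta^{m-1})$ is a function of $(A_0,\dots,A_{m-1})$.

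Consider the distribution of this last vector given $C^j_t$. For $j\le m$, it depends only on $(A_j,\dots,A_m)$, by the Markov property. For $j>m$ it is constant, because either the layer is empty or at least two transitions separate $A_j$ from $A_{m-1}$. This completes the induction.

All values of $(A_1,\dots,A_k)$ have positive probability. Hence $A_k$ is not a function of $\Theta^{k-1}$.

*The costs.* At time $t$ the controller makes a guess $G\in\{-1,0,1\}$. At time $d_j$ it makes a report $R_j\in\{-1,0,1\}$. If $d_1=t$, its action at that time is the pair $(G,R_1)$. From time $t$ onward, the state stores $A_0$ and the past actions.

Put $R_0=A_0$. As in peer prediction [14], score each report against the preceding one:
$$J_j=\mathbb E\sum_b\big(Q(R_j,b)-\mathbf 1\{R_{j-1}=b\}\big)^2\quad(1\le j\le k),\qquad J_{k+1}=\mathbb P(G\ne R_k).$$
Charge these losses at time $d_k$, with weights giving the total cost $\sum_{j=1}^{k+1}\theta^jJ_j$. There are finitely many strategies. So for small enough $\theta>0$, every optimal strategy minimizes $(J_1,\dots,J_{k+1})$ lexicographically.

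If $R_{j-1}=A_{j-1}$, then $J_j$ equals a constant plus $\mathbb E\|Q(R_j,\cdot)-Q(A_j,\cdot)\|_2^2$. This is minimized exactly when $R_j=A_j$, which is feasible. By induction, every optimal strategy has $R_j=A_j$ for all $j$, and then $G=A_k$. Its action at time $t$ is therefore not a function of $\Theta^{k-1}$. ∎

## Appendix C: Proofs of Theorem 4(b) and Proposition 2

By assumption, the schedule contains items $(s,d)$, $(s',d')$ and $(s'',d'')$ with
$$s\le s'<s''\le d<\min(d',d'').$$
Let $m=\lfloor(32\varepsilon)^{-1/3}\rfloor$. Then $m\ge8$ and $4m^3\varepsilon\le1/8$. Write $[m]=\{1,\dots,m\}$.

*The system.* The controller has no local information, and all other items are constant. The state is one bit. It changes, and costs are incurred, only as follows.

1. At step $s$, the system draws $A$ uniformly from $[m]$ and writes it as item $(s,d)$. The state becomes a bit $X$ with $\mathbb P(X=1\mid A)=A/m$.
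2. If $s'>s$, the controller reports $R\in[m]$ at time $s'$ and pays $(R/m-X)^2$. If $s'=s$, set $R=A$. At step $s'$, the system draws an independent uniform subset $B_0$ of $[m]$ and writes $B=B_0\cup\{R\}$ as item $(s',d')$.
3. At time $s''$, the controller reports $R'\in[m]$ and pays $(R'/m-X)^2$. The system draws an independent uniform $I\in[m]$ and writes it as item $(s'',d'')$. The state becomes $F=\mathbf 1\{I=R'\}$.
4. At time $d+1$, the memory holds only $(B,I)$. The controller chooses $U=u(B,I)\in\{0,1\}$ and pays $c(U,F)/(2m^2)$, where
$$c(U,F)=(1-U)F+\frac{U}{2m}\in[0,1].$$

*Near-optimal strategies answer membership queries.* Fix an $\varepsilon$-optimal strategy, and let $p=\mathbb P(R\ne A\text{ or }R'\ne A)$. At each reporting time, the conditional mean of $X$ given the memory is $A/m$. The expected reporting cost thus exceeds that of truthful reporting by at least $p/m^2$.

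On the same probability space, put
$$B^\circ=B_0\cup\{A\},\qquad F^\circ=\mathbf 1\{I=A\},\qquad U^\circ=u(B^\circ,I).$$
We have $(U,F)=(U^\circ,F^\circ)$ outside an event of probability $p$. Given $B^\circ$, the variable $A$ is uniform on $B^\circ$. Hence
$$\mathbb P(F^\circ=1\mid B^\circ,I)=\frac{\mathbf 1\{I\in B^\circ\}}{|B^\circ|}.$$
The choice that minimizes the conditional mean of $c(\cdot,F^\circ)$ is therefore $\mathbf 1\{I\in B^\circ\}$. The other choice is worse by at least $1/(2m)$.

Let $c^*$ be the resulting minimum expected value, and let $e=\mathbb P(U^\circ\ne\mathbf 1\{I\in B^\circ\})$. Then
$$\mathbb E[c(U,F)]\ge c^*+\frac e{2m}-p .$$
Compare with the admissible strategy that reports truthfully and chooses $U=\mathbf 1\{I\in B\}$. We obtain
$$\varepsilon\ \ge\ \frac p{m^2}+\frac1{2m^2}\Big(\frac e{2m}-p\Big)\ \ge\ \frac{p+e}{4m^3}.$$
Since $B^\circ$ and $B_0$ can differ only at $A$, it follows that
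$$\mathbb P\big(U\ne\mathbf 1\{I\in B_0\}\big)\le p+e+\frac1m\le\frac14. \tag{15}$$

*Counting states.* We finish with the standard argument for the index problem in one-way communication; see [15]. Suppose that the strategy has a summary with $\nu$ states, and put $K=K_{s''}$. By (12), $U$ is a function of $(K,I)$. Moreover, $I$ is independent of $(K,B_0)$.

Let $e_i$ be the probability of the error in (15) given $I=i$. Write $H$ for entropy in bits and $h$ for binary entropy. Fano's inequality and the concavity of $h$ give
$$m=H(B_0)\le\log_2\nu+\sum_{i=1}^m h(e_i)\le\log_2\nu+m\,h(1/4).$$
Since $h(1/4)<5/6$, we get $\log_2\nu\ge m/6$. Finally, $m\ge\frac89(32\varepsilon)^{-1/3}$, so $m/6\ge\varepsilon^{-1/3}/25$. This proves Theorem 4(b). ∎

*Proof of Proposition 2.* Use the same construction with $R=A$, spread over $2m$ steps.

At step $i\le m$, write $\mathbf 1\{A=i\}$ to the scratch pad and $\mathbf 1\{i\in B\}$ to the archive. If $A$ has not yet occurred, it occurs at step $i$ with probability $1/(m-i+1)$, and $X$ is drawn at that step. The archived bit is 1 if $A=i$, and is a fair coin otherwise.

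At step $m+i$, for $i\le m$, write $\mathbf 1\{I=i\}$ to the archive, generating $I$ in the same sequential way. The controller takes a binary action at each of these steps. Let $R'$ be the first $i$ at which the action is 1, or $m$ if there is none. Charge $(R'/m-X)^2$ at step $m+R'$. At time $T=2m+1$, the scratch pad has been erased, and the final decision and cost are as above.

The state must store $X$ or a symbol for "not yet drawn", one flag for each of $I$ and $R'$ having occurred, and one flag for their having occurred together. So 24 states suffice.

The report $R'$ may now depend on $I$, but $\mathbb E[X\mid A,B,I]=A/m$ still holds. The derivation of (15) is therefore unchanged, with $\varepsilon=1/(32m^3)$. The counting argument with $K=K_{m+1}$ gives $\log_2\nu\ge m/6$. ∎
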